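# Local Differential Privacy against a Server with Bounded Memory: Heavy Hitter Detection below the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private heavy hitter detection is often designed for a server with bounded memory, yet its privacy must hold against a server that can store everything. That requirement forces error $\Omega(\sqrt n)$ on $n$ users. We ask what accuracy is possible when the memory bound also applies to the attacker. Users only send. They receive nothing, share no keys, and trust neither the server nor each other.

The answer is governed by the ratio $c$ between the attacker's memory and the honest server's memory $S$. Once $S$ exceeds a fixed polynomial, the optimal error for counting an item is $\sqrt{\min(c,n)}/\epsilon$, up to a factor $O(\sqrt{\log(1/\delta)})$. This interpolates between the central and local models. For constant $c$, the Top-$k$ items are found with polylogarithmic error, and any memory $S=n^{\Omega(1)}$ already beats the local model by a polynomial factor. Reports have polynomial length, and no computational assumption is used.

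## 1 Introduction

Finding the most frequent items among many users is a standard task for local differential privacy (LDP). For $n$ users, domain size $d$ and $\epsilon\le1$, the optimal error is $\Theta(\sqrt{n\log d}/\epsilon)$ [5, 8]. Even a single count has error $\Omega(\sqrt n)$, however much the parties interact [6, 10], whereas a trusted curator achieves $O(1/\epsilon)$.

Li et al. [27] study this task for a server with bounded memory. Their advanced schemes post the server's table on a bulletin board, which users read before randomizing. Memory appears there only as a cost in the tradeoff among accuracy, privacy and memory. But the server whose memory is bounded is also the party from whom users are protected.

This paper asks: *can a bound on the server's memory be exchanged for accuracy?* If users could converse freely through the server, secure computation in the bounded storage model [9, 15] would apply. We keep the defining convenience of local randomizers: a report depends only on its user's item and coins. This raises two challenges.

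*Challenge (1): Each Report Must Be Private by Itself.* An attacker can invent all reports but one. So every user must supply enough noise to protect itself, and these $n$ noises must not add up.

*Challenge (2): The Attacker Can Copy the Honest Server.* With twice the honest memory, an attacker can duplicate the honest state, try two continuations, discard one, and repeat indefinitely. This breaks standard secure protocols. For instance, it obtains both messages of an oblivious transfer.

**Contribution.** Let the honest server use $S$ bits, and require privacy against all servers with $cS$ bits.

- If reports arrive one after another, the memory bound can replace the bulletin board, but it gives no accuracy beyond what the board gives (Theorem 3.1).
- If reports are interleaved, a count can be estimated with error $O(\sqrt{c\log(c/\delta)}/\epsilon)$, even though privacy holds against the server and all other users together (Theorem 4.4). Top-$k$ detection follows (Corollary 4.5).
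- Every such scheme has error $\Omega(\sqrt{\min(c,n)}/\epsilon)$, up to the trivial cap of order $n$ (Theorem 5.1).

We know of no earlier way to beat $\sqrt n$ with one-way reports and no setup or trusted party. The upper bound is a feasibility result: its reports are far longer than the attacker's memory.

## 2 Preliminaries

### 2.1 Problem Statement

Each of $n\ge2$ users holds an item from a domain of size $d$. The server must list the Top-$k$ items with their counts. The basic case is *counting*: user $i$ holds a bit $x_i$, and the server estimates $\sum_i x_i$.

In a *one-way scheme*, each user computes a fixed-length bit string, its *report*, from its input and private coins. A public schedule interleaves the reports into one stream, preserving the order within each.

An *$M$-bit server* has an initial state, an output map, and an arbitrary update map $\{0,1\}^M\times\{0,1\}\to\{0,1\}^M$ for each stream position. A randomized server is a mixture of these. The honest server has $S$ bits, and $M=cS$ for an integer $c\ge1$.

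Throughout, $0<\epsilon\le1$ and $0<\delta<1/2$. Logarithms are binary, and distance means total variation distance.

### 2.2 Privacy Definitions

**Definition 2.1.** A randomizer $R$ is *$(\epsilon,\delta)$-LDP against $M$ bits* if, for every $M$-bit server $A$, all inputs $v,v'$ and all events $Y$,
$$\Pr[A(R(v))\in Y]\le e^\epsilon\Pr[A(R(v'))\in Y]+\delta .$$

Other users' reports can be wired into the update maps, so this covers collusion with all other users. When $M$ exceeds the report length, it is ordinary LDP.

We use one elementary fact. A mechanism within distance $\eta$ of an $(\epsilon,\delta_0)$-private one on every input is $(\epsilon,\delta_0+(1+e^\epsilon)\eta)$-private.

### 2.3 Noise Mechanism

We use binomial noise, following [16]. The next lemma is proved in Appendix A.1.

**Lemma 2.2.** *Let $w,\lambda\ge1$ and $L_0\ge128w\lambda/\epsilon^2$ be integers, and let $B_1,\dots,B_w$ be independent $\mathrm{Bin}(L_0,1/2)$ variables. Then $(x+B_1,\dots,x+B_w)$ is $(\epsilon,3w2^{-\lambda})$-private in the bit $x$.*

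### 2.4 Sealed Tables

Let $T$ be a table of $Q$ entries of $\ell$ bits. Its *seal* with key length $\kappa$ has two parts:

1. independent uniform keys $U_1,\dots,U_Q\in\{0,1\}^\kappa$;
2. for each $j$, a fresh uniform matrix $H_j\in\mathbb F_2^{\ell\times\kappa}$ and the string $T[j]\oplus H_jU_j$.

A server that chooses $j$ in advance recovers $T[j]$ by storing one key.

A *reader* is an idealized attacker with unlimited memory. It goes through a report in order and sees all unsealed strings. At each seal it names a set of indices, all at once, and *opens* them, learning those entries only.

**Lemma 2.3.** *Let a report consist of unsealed strings and at most $N$ seals. Suppose $\rho=\lceil\log(2N/\eta)\rceil\le M$ and every seal has $\kappa\ge2(\ell+\log Q+2\rho)$. For every $M$-bit server there is a reader that opens at most $4M/\kappa$ entries of each seal with key length $\kappa$, and whose output is within $\eta$ of the server's for all contents of the report.*

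This is a statistical form of the multi-instance leakage theorem of Dinur et al. [14]. Appendix A.2 proves the form we need.

## 3 SR-LDP for Heavy Hitter Detection

### 3.1 Overview

Our framework, SR-LDP (Sealed-Report LDP), has three components.

- **Randomize.** A user tabulates its answer to every message it might have received, and seals the tables.
- **Open.** The server stores the key of the entry it needs and lets the rest pass.
- **Respond.** The server forms estimates from the opened entries.

If keys fill half of the honest memory, an attacker opens only $O(c)$ entries per table.

### 3.2 A Baseline Scheme: BST

**Algorithms.** Take any scheme in which each user applies an $\epsilon_0$-LDP randomizer selected by a board, as in [27]. In BST (Basic Sealed Table), the user instead seals one independent answer for every possible board. The server opens the entry for its current board and posts nothing.

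**Theoretical Analysis.** Call a scheme *contiguous* if its reports are not interleaved.

**Theorem 3.1.** *(i) Under the conditions of Lemma 2.3, with $w=\lfloor4M/\kappa\rfloor$, BST has the output law of the original scheme and is $(w\epsilon_0,(1+e^{w\epsilon_0})\eta)$-LDP against $M$ bits.*

*(ii) Every contiguous scheme that is $(\epsilon,\delta)$-LDP against $S$ bits has the output law of an ordinary sequentially interactive $(\epsilon,\delta)$-LDP protocol.*

*Proof.* For (i), a reader sees at most $w$ independent $\epsilon_0$-private answers.

For (ii), fix the honest server's coins and its state before report $i$. Its state after that report is the output of an $S$-bit server, hence an $(\epsilon,\delta)$-private function of input $i$. So the server may post its state and ask user $i$ to compute the next one. ∎

Part (ii) adapts an argument of Amin, Joseph and Mao [1]. It shows that any further gain requires interleaving.

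## 4 Advanced Mechanism Designs

We first turn a report into a machine that runs inside the server. We then let these machines perform oblivious transfers, and finally have them generate a single shared noise.

### 4.1 SSM (Sealed State Machine)

A *machine* runs for a fixed number of rounds. In each round it reads a fixed-length message, possibly empty, while computing deterministically. It then tosses coins and writes a fixed-length reply.

Formally, a machine is a straight-line program on $s$ one-bit registers. Its gates may depend on the user's secrets, but its length and the positions of its reads and writes are public. It can look up a wired-in table using space only for the index and the result.

An attacker has *$w$-fork access* to a machine if it proceeds as follows, starting from one initial node. In each round it names at most $w$ pairs, each a node of the previous round and a message, with repeats allowed. Each pair creates a new node, in which the machine continues from its parent's state with independent coins. The attacker sees the replies after naming all the pairs. Older nodes are lost.

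**Algorithms.** Put the registers on a tape, and execute each instruction by $O(1)$ sweeps of a head in alternating directions. The control state has $O(1)$ bits, and the transition depends on the step number. Let $N$ be the number of steps. The *mirror* $t'$ of step $t$ is the step of the previous sweep that visited the same cell.

The *record* of step $t$ contains:

- the new control state and cell content;
- a fresh $b$-bit nonce $\nu_t$, and the parent nonce $\nu_{t-1}$;
- the nonce $\nu^*$ expected in the mirror record of step $t+1$.

At the end of a sweep, $\nu^*=\nu_t$. Otherwise $\nu^*$ is the parent nonce in the record of $t'$. The *ticket* of a record is $\pi_t(\text{record}\,\|\,0^b)$, for independent secret uniform permutations $\pi_t$.

The report seals one table per step. Table $t$ is indexed by two strings, meant as tickets for steps $t-1$ and $t'$, and by an input bit if step $t$ reads one. The entry is $\bot$ unless both strings invert to records followed by $0^b$, and the second record's nonce equals the first record's $\nu^*$. In that case the entry performs the step, with its own independent coin and nonce, and holds the new ticket and any output bit. The first sweep has no mirror ticket, and the first step has no ticket at all.

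The honest server keeps the latest ticket of each cell. This takes $O(sb)$ bits, plus one key while a table passes. Each table has $2^{O(b)}$ entries of $O(b)$ bits.

**Theoretical Analysis.**

**Lemma 4.1.** *A reader that opens at most $w$ entries of each step table can be simulated, within distance $O(Nw^22^{-b})$, from $w$-fork access to the machine. Other material placed between rounds of the report is passed on unchanged.*

The proof is in Appendix A.3.

### 4.2 FOT (Fork-Tolerant Oblivious Transfer)

A sender machine has two $\sigma$-bit strings $y_0,y_1$, and a receiver machine has a bit $z$. Seen from one machine, an *ideal transfer* is a single round:

- A sender reads a bit $z$, tosses coins to determine $(y_0,y_1)$, and replies $y_z$.
- A receiver reads $(y_0,y_1)$, keeps $y_z$, and does not reply.

**Algorithms.** Let $w$ be a power of two, and let $P$ be the least power of two with $P\ge M^22^\sigma$. Let $\mathcal J$ consist of $\sigma$ blocks of $2w$ indices.

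The sender's user draws a table $X$ indexed by $\mathcal J\times\{0,1\}\times\mathbb Z_P$. Its entries are independent uniform polynomials of degree below $w$ over $\mathbb F_{2^\sigma}$. The user also draws a uniform $\Delta\in\mathbb Z_P$. Both are fresh for this transfer and are wired into its machine.

1. The receiver draws a uniform $(z_j,p_j)\in\{0,1\}\times\mathbb Z_P$ for each $j\in\mathcal J$.
2. The sender's report contains a seal of $X$, with the shortest keys allowed by Lemma 2.3, followed by $\Delta$. The server feeds these to the receiver bit by bit. The receiver recovers each $X[j,z_j,p_j]$.
3. The receiver draws a set $D$ with one uniform index from each block. It replies with $D$, the values $a_j=p_j-z_j\Delta$ for $j\in D$, and $\xi=z\oplus\bigoplus_{j\in D}z_j$.
4. The sender reads this and determines $(y_0,y_1)$. It draws a uniform $\nu\in\mathbb F_{2^\sigma}$, and uniform strings $m_j$ subject to $\bigoplus_{j\in D}m_j=y_\xi$. It replies with $\nu$ and
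$$m_j\oplus\theta(y_0\oplus y_1)\oplus X[j,\theta,a_j+\theta\Delta](\nu)\qquad(j\in D,\ \theta\in\{0,1\}).$$
5. The receiver unmasks the values with $\theta=z_j$. Their XOR is $y_z$.

The receiver stores only $2w\sigma$ short keys and their entries, however long the seal is.

**Theoretical Analysis.**

**Lemma 4.2.** *Consider an attacker with $w$-fork access to one of the two machines, who opens at most $M$ entries of $X$ if that machine is the sender. Its view can be simulated, within distance $O(w^22^{-\sigma})$, from $w$-fork access to the same machine with FOT replaced by an ideal transfer.*

The fresh set $D$ protects a forked receiver, and the fresh point $\nu$ protects a forked sender. The proof is in Appendix A.4.

### 4.3 JNR (Joint-Noise Randomization)

A group of $g$ machines now creates additive shares of many fair coins, audits some of them, and selects $L$ as noise. Every machine contributes a secret bit to every coin. The selection uses a random low-degree polynomial, so that two forks either give the same answer or use almost disjoint coins.

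Set
$$w=9c,\qquad \lambda=\lceil\log(64w^2/\delta)\rceil,\qquad L_0=\lceil128w\lambda/\epsilon^2\rceil,$$
$$L=L_0+w\lambda,\qquad m=64\lambda L,\qquad K=4wgm,$$
rounding each of $w,L,K$ up to a power of two when it is defined. Shares lie in $\mathbb Z_q$, where $q=2^\sigma>g+L$ and $\sigma\ge\lambda$. Identify $1,\dots,L$ with distinct elements of $\mathbb F_K$. A *candidate* is a pair $\tau\in\{1,\dots,L\}\times\mathbb F_K$.

Machine $i$ has its input $x_i$ and independent fair bits $r_i(\tau)$ wired in. The server relays all messages.

**Algorithms.**

1. **Generate.** For each $\tau$, set $u_1=r_1$. For $j=2,\dots,g$, each machine $i<j$ makes a transfer to machine $j$. The sender draws a uniform $u_i'$, offers $(u_i-u_i',\,-u_i-u_i')$, and replaces $u_i$ by $u_i'$. Machine $j$ chooses with $r_j$, and sets $u_j$ to $r_j$ plus the sum of what it received.
2. **Audit.** For $i=1,\dots,g$ in turn, machine $i$ announces $m$ independent uniform candidates. Every other machine reveals its bit and share on these. Machine $i$ reads all answers in one round and checks that $\sum_j u_j(\tau)=\bigoplus_j r_j(\tau)$ for each announced $\tau$. On failure it silently sets a flag.
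3. **Commit.** Each machine $i$ draws a uniform polynomial $o_i$ over $\mathbb F_K$ of degree below $\lambda$. For each bit of $o_i$, every other machine offers it two fresh uniform strings in a transfer. Machine $i$ chooses with that bit.
4. **Open.** Each machine sends its polynomial and the strings it obtained. Each then reads all openings in one round, and sets its flag if they disagree with the strings it offered.
5. **Reply.** Let $o=\sum_j o_j$. A flagged machine replies $0$. An unflagged machine $i$ replies $x_i+\sum_{l=1}^L u_i(l,o(l))$.

The server adds the replies modulo $q$ and subtracts $L/2$.

**Theoretical Analysis.** For bits $r,r'$ we have $r+(-1)^rr'=r\oplus r'$. So Step 1 maintains $\sum_{i\le j}u_i=\bigoplus_{i\le j}r_i$. In an honest run no flag is set, and the estimate is distributed as
$$\sum_i x_i+\mathrm{Bin}(L,1/2)-L/2.\tag{1}$$
The noise does not depend on $g$. The next lemma, proved in Appendix A.5, says that forking yields at most $w$ such noisy answers.

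**Lemma 4.3.** *With ideal transfers, the view of an attacker with $w$-fork access to machine $i$ is within $5w^22^{-\lambda}$ of a randomized function of $(x_i+B_1,\dots,x_i+B_w)$. Here the $B_j$ are independent $\mathrm{Bin}(L_0,1/2)$ variables, and the function does not depend on $x_i$.*

**Theorem 4.4.** *There is an absolute constant $C$ such that the following holds. Let $1\le g\le n$, $\Lambda=c\log(nM/\delta)/\epsilon$ and $S\ge g^2\Lambda^C$. Then some one-way counting scheme with an $S$-bit honest server is $(\epsilon,\delta)$-LDP against $M=cS$ bits and gives an unbiased estimate with standard deviation*
$$O\!\left(\frac{\sqrt{\lceil n/g\rceil\,c\log(c/\delta)}}{\epsilon}\right).$$
*Reports have length polynomial in $n$, $M$, $1/\epsilon$ and $1/\delta$.*

*Proof.* Divide the users into $\lceil n/g\rceil$ groups of size at most $g$, run JNR on the groups in turn, and add the estimates. Implement transfers by FOT, and machines by SSM with key length $\lfloor S/2\rfloor$. By (1), the variance is $\lceil n/g\rceil L/4$, and $L=O(c\log(c/\delta)/\epsilon^2)$.

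*Length.* Take $\sigma$, and then $b$ and $\rho$, to be large constant multiples of $\log(nM/(\epsilon\delta))$. The number of transfers, $P$, the number of steps and all table sizes are then polynomial. The constants can be chosen so that the errors of Lemmas 2.3, 4.1 and 4.2, summed over one report, are at most $\delta/8$.

*Memory.* A machine holds $LK=g\Lambda^{O(1)}$ shares, $g\Lambda^{O(1)}$ bits for audits and commitments, and $\Lambda^{O(1)}$ bits for one transfer. So the tickets of a group, the messages in transit and the running sum take $g^2\Lambda^{O(1)}\le S/2$ bits. The server needs one step key at a time. Seals of $X$ are relayed without being stored.

*Privacy.* Fix a user and an $M$-bit server. Lemma 2.3 gives a reader that opens at most $4M/\lfloor S/2\rfloor\le w$ entries per step table and at most $M$ entries per table $X$. Lemma 4.1 turns it into an attacker with $w$-fork access. Lemma 4.2 makes the transfers ideal, one at a time. Lemmas 4.3 and 2.2 then give privacy with parameter $\epsilon$ and additive term at most
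$$3w2^{-\lambda}+(1+e)\left(5w^22^{-\lambda}+\delta/8\right)\le\delta.\qquad∎$$

**Corollary 4.5.** *Suppose also that $S\ge Ck\log(dn)$, with $C$ enlarged if necessary. There is a one-way Top-$k$ scheme with the same privacy and*
$$E=O\!\left(\frac{\sqrt{\lceil n/g\rceil\,c\log(c/\delta)\log(2d/\beta)}}{\epsilon}\right)$$
*such that, with probability at least $1-\beta$, every listed count is within $E$ of the truth and no unlisted item is more frequent than a listed one by more than $2E$. Report length grows by a factor $d$.*

*Proof.* Count the $d$ items in turn by Theorem 4.4, with parameters $(\epsilon/2,\delta/2)$, memory $\lfloor S/2\rfloor$ and ratio $3c$. Clip the estimates to $[0,n]$ and keep the $k$ largest in the remaining memory. Hoeffding's inequality applied to (1) and a union bound give the accuracy.

A report consists of $d$ independent pieces, and changing the item changes the law of at most two. From any starting state, the attacker's state after such a piece is $(\epsilon/2,\delta/2)$-private. Privacy parameters add under adaptive composition [18]. ∎

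For example, let $c,\epsilon,k$ be constant, and let $d,1/\delta,1/\beta$ be polynomial in $n$. Then $S=n^a$ with $0<a\le2$ gives error $\tilde O(n^{1/2-a/4})$.

## 5 Optimality

**Theorem 5.1.** *Let a one-way counting scheme have an $S$-bit honest server and mean squared error at most $\alpha^2$ on every input. If it is $(\epsilon,\delta)$-LDP against $cS$ bits with $\delta\le1/(16n)$, then*
$$\alpha\ge\min\left\{\frac n8,\ \frac{\sqrt{\min(c,n)}}{23\epsilon}\right\}.$$
*This holds for every report length and schedule.*

*Proof.* Clip the output $F$ to $[0,n]$ and assume $\alpha\le n/8$. Draw the inputs independently from $\mathrm{Bernoulli}(p)$, and let $\phi(p)=\mathbb EF$. Since $|\phi(p)-np|\le\alpha$, we have $\phi(3/4)-\phi(1/4)\ge n/4$. Fix $p\in(1/4,3/4)$ with $\phi'(p)\ge n/2$. Thus
$$\sum_i\gamma_i\ge n/2,\qquad\text{where }\gamma_i=\mathbb E[F\mid x_i=1]-\mathbb E[F\mid x_i=0].$$

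Put $Z=F-\sum_jx_j$ and $Z_i=\mathbb E[Z\mid x_i,\text{report }i]-\mathbb EZ$. By independence of the users, the $Z_i$ are projections of $Z$ onto mutually orthogonal subspaces. Hence $\sum_i\mathbb EZ_i^2\le\alpha^2$.

To attack user $i$, draw $c$ independent copies of the other inputs, their reports and the server's coins. Wire these in, and run $c$ honest servers side by side on the single report of user $i$. This uses $cS$ bits. Output the average $Y_i\in[-n,n]$ of $F-\sum_{j\ne i}x_j$ over the copies. Then
$$Y_i=x_i+\mathbb EZ+Z_i+W_i,$$
where $W_i$ has mean zero given $x_i$ and report $i$, and $\mathbb EW_i^2\le\alpha^2/c$.

Let $P_0,P_1$ be the laws of $Y_i$ given $x_i=0,1$. Their means differ by $\gamma_i$. As $\Pr[x_i=0]\ge1/4$, the variance of $P_0$ is at most $4(\mathbb EZ_i^2+\alpha^2/c)$.

Privacy gives $|P_1-P_0|\le(e^\epsilon-1)P_0+\mu$ for a measure $\mu$ of mass at most $2\delta$. Integrating the deviation from the mean of $P_0$, and using $e^\epsilon-1\le2\epsilon$, gives
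$$\gamma_i\le4\epsilon\sqrt{\mathbb EZ_i^2+\alpha^2/c}+4n\delta .$$
Average over $i$. By concavity, $1/2\le4\epsilon\alpha\sqrt{1/n+1/c}+1/4$, which implies the claim. ∎

For $c\le n$ and $S\ge n^2\Lambda^C$, Theorem 4.4 with $g=n$, or else the constant estimate, matches this within $O(\sqrt{\log(1/\delta)})$. For $c\ge n$, clipped randomized response matches it within a constant.

## 6 Discussion

### 6.1 System Parameters

**What counts as memory.** The bound $M$ must cover everything retained while a report passes, including disks and published intermediate results. A server that records a whole report learns the item. Memory acquired after the report has passed is of no use.

**Costs.** Reports have polynomial length of high degree, and as described a user needs more memory than the server to prepare one. Reports can be prepared offline, but a group must deliver them on the public schedule. Privacy holds whatever the other users do. Accuracy requires that they all follow the scheme.

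### 6.2 Extensions

**Large Domains.** The factor $d$ in the report length can be avoided with a public pairwise independent hash into $\lceil n^2/\beta\rceil$ buckets. Count the triples (bucket, bit position, bit value). Changing an item changes at most $2\lceil\log d\rceil$ inputs, so divide $\epsilon$ and $\delta$ by that number in Theorem 4.4. Privacy then holds for every hash. With probability at least $1-\beta$, the items present occupy distinct buckets. If all counts are within $E$, every item of frequency above $2E$ is read off by comparing the two counts at each position.

## 7 Related Work

**Private Heavy Hitters and Trust Models.** Efficient LDP protocols with optimal or near-optimal error appear in [4, 5, 8, 31]. Li et al. [27] supply the bounded-memory setting and the bulletin board. Shuffling [12] beats $\sqrt n$ using a trusted shuffler and many honest users. Pan-privacy [1, 17] trusts the server with each raw item on arrival. Computational [29] and capacity bounded [11] privacy restrict the attacker's running time or function class. The works [14, 19] show that privacy can force the honest algorithm to use more space, while we bound the attacker's space.

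**Bounded Storage Cryptography.** The model is due to Maurer [28]. Oblivious transfer [9] and general secure computation [15] are known in it for interacting parties. Programs with a limited number of uses originate with hardware tokens [21, 23], and related notions have been studied under classical [25] and quantum [2] storage bounds. Fork access is a bounded relative of the reset attacks of [24].

**Techniques.** Lemma 2.3 follows [14] and uses the bit-fixing decomposition of [22, 30]. The nonce chain in SSM follows the idea of memory checking [7]. FOT combines a hidden matching [3] with the XOR combiner of [13]. JNR uses secret-shared computation [20], distributed binomial noise [16] and cut-and-choose. The attack in Theorem 5.1 is a memory-limited form of the residual function attack [26]. Our contributions are the privacy question, a noise generation protocol that survives continual forking with all other users corrupt, and the resulting $\sqrt c$ law.

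## 8 Conclusion

A bound on the server's memory can be exchanged for accuracy, even when users only send. With contiguous reports it substitutes for a bulletin board. With interleaved reports it reduces the counting error from order $\sqrt n$ to about $\sqrt c$, and no further. It remains open to close the $\sqrt{\log(1/\delta)}$ gap, to find the optimal error when $S$ is below $n^2\Lambda^C$, and to obtain reports of practical length.

## A Appendices

### A.1 Proof of Lemma 2.2

Under $x=0$, the log-likelihood ratio against $x=1$ is $\sum_jh(B_j)$, where $h(y)=\ln\frac{L_0-y+1}{y}$. Clip each $B_j$ to $[L_0/4,3L_0/4]$. By Hoeffding's inequality, this changes some $B_j$ with probability at most $2we^{-L_0/8}$.

On that interval, $|h'|\le8/L_0$ and $h(y)\le\ln\frac{L_0-y}{y}+4/L_0$. The last logarithm has mean zero by symmetry, so the clipped sum has mean at most $4w/L_0\le\epsilon/2$.

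Apply McDiarmid's inequality to the $wL_0$ coins. The clipped sum exceeds $\epsilon$ with probability at most $\exp(-\epsilon^2L_0/(128w))\le e^{-\lambda}$. The two probabilities total at most $3w2^{-\lambda}$. The reflection $y\mapsto L_0+1-y$ gives the other direction. ∎

### A.2 Proof of Lemma 2.3

Fix one seal and the server's state before it. The state after the keys is a function $f(U)$ with at most $2^M$ values. We partition each fiber of $f$.

While the remaining set $B$ has density at least $2^{-M-\rho}$, choose a maximal index set $I$ for which some value $u$ has $\Pr_B[U_I=u]\ge2^{-\kappa|I|/2}$. The empty set qualifies, so such an $I$ exists. Remove the part $B'=\{U\in B:U_I=u\}$.

The density of $B'$ lies between $2^{-M-\rho-\kappa|I|/2}$ and $2^{-\kappa|I|}$. Hence $|I|\le2(M+\rho)/\kappa\le4M/\kappa$. By maximality, for $I'$ disjoint from $I$, no value of $U_{I'}$ has probability above $2^{-\kappa|I'|/2}$ in $B'$. The leftovers of all fibers have total density below $2^{-\rho}$.

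Let $U,U'$ be independent and uniform in $B'$, and let $A=\{j\notin I:U_j=U_j'\}$. Averaged over the matrices, the collision probability of $(H_jU_j)_{j\notin I}$ is that of the uniform law multiplied by
$$\mathbb E\,2^{\ell|A|}\le\sum_{I'}2^{\ell|I'|}\Pr[A\supseteq I']\le\left(1+2^{\ell-\kappa/2}\right)^Q\le1+2^{1-2\rho}.$$
By Cauchy–Schwarz these masks are within $2^{-\rho}$ of uniform, jointly with the matrices.

The reader samples $U$, finds its part, and opens $I$. It opens nothing if $U$ is left over. It continues the server from $f(U)$ with fresh matrices, correctly masked entries on $I$, and uniform strings elsewhere. Both $f(U)$ and $U_I$ are constant on a part, so the error is at most $2^{1-\rho}$ for every table content. Summing over the seals gives $\eta$. ∎

### A.3 Proof of Lemma 4.1

Fix the machine's wired secrets. Call a ticket *issued* if it lies in an opened entry. Sample entries and permutations only when needed. Each $\pi_t$ is evaluated on at most $w$ records, and afterwards inverted on at most $2w$ strings.

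At each step, three things can go wrong:

- Two issued tickets share a nonce. This has probability at most $w^22^{-b}$.
- The issued tickets differ in law from independent uniform strings. Given distinct nonces, the distance is at most $w^22^{-b}$.
- An unissued string inverts to a record followed by $0^b$. This has probability $O(w2^{-b})$.

Exclude these at total cost $O(Nw^22^{-b})$. The issued tickets then form a tree. By induction, the field $\nu^*$ of a ticket is the nonce of its ancestor at the next mirror step. So an opened entry differs from $\bot$ exactly when its first string is an issued ticket and its second is that ancestor. Each path of the tree is therefore a correct execution.

The tree branches only at steps that read a bit, since elsewhere a ticket has only one valid index. Paths that have separated use different entries, and hence independent coins.

The simulator hands out uniform strings as tickets and tracks the tree. No coin is tossed and no bit is written while a message is being read. When the message ends, at most $w$ tickets exist, each determining a parent node and a message. The simulator submits these pairs and uses the replies to supply the output bits for the rest of the round. ∎

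### A.4 Proof of Lemma 4.2

*The machine is the sender.* The attacker opens its entries of $X$ before seeing $\Delta$. Except with probability $M^2/P\le2^{-\sigma}$, no two opened entries have the form $(j,0,a)$ and $(j,1,a+\Delta)$. Except with probability $w^22^{-\sigma}$, the nodes of Step 4 draw distinct points $\nu$. Assume both.

For a message $(D,(a_j),\xi)$ and $j\in D$, let $z_j$ be the value of $\theta$ for which $X[j,\theta,a_j+\theta\Delta]$ was opened, or $0$ if there is none. Put $z=\xi\oplus\bigoplus_{j\in D}z_j$.

Each unopened polynomial is evaluated at no more than $w$ distinct points. So all reply values with $\theta\ne z_j$ are independent and uniform. The values with $\theta=z_j$, once unmasked, are uniform subject to having XOR $y_z$. The simulator can therefore draw $X$ and $\Delta$ itself, submit $z$ for each node, and build the reply from $y_z$.

*The machine is the receiver.* At most $w$ nodes perform Step 3, with independent sets $D$. In each block, one node's index is shared with another node with probability below $1/2$. So, except with probability $w2^{-\sigma}$, each node has an index $j^*\in D$ used by no other node.

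Fix all pairs $(z_j,p_j)$ except these private ones. For either value of $z$, the map $(z_{j^*},p_{j^*})\mapsto(\xi,a_{j^*})$ is a bijection. The pairs $(\xi,a_{j^*})$ are thus uniform, and independent of each other and of the machine's earlier state. The simulator samples them, the sets $D$ and the remaining pairs $(z_j,p_j)$, which gives the replies.

For each hypothetical $z\in\{0,1\}$, the simulator inverts the bijection. From the attacker's messages it then computes the string $y_z$ that Step 5 would produce, even if those messages are dishonest. For each node of Step 5, it submits $(y_0,y_1)$ at that node's ancestor from before the transfer. ∎

### A.5 Proof of Lemma 4.3

Write $x,r,u$ for $x_i,r_i,u_i$. The bits $r(\tau)$ are common to all nodes. We give the attacker extra information. After the machine reads the answers to its own audit, we reveal $r(\tau)$ for every candidate announced in any node. We also reveal all flags.

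Call a candidate *exposed* once its bit has been revealed in this way or in another machine's audit. At most $wgm\le K/4$ candidates are ever exposed.

*Generation.* In each node, $u(\tau)=\Phi_\tau(r(\tau))$ for a function $\Phi_\tau$ determined by the attacker's view. As a receiver, the machine says nothing and adds $y_{r(\tau)}$ for a pair chosen by the attacker. As a sender, it replies $y=(-1)^zu-u'$. This is uniform and independent of everything earlier, and it replaces $\Phi_\tau$ by $(-1)^z\Phi_\tau-y$.

Steps 2–4 reveal only exposed bits and variables independent of the unexposed bits. So until Step 5 the view is independent of $x$, and given the view the unexposed bits are independent and fair.

Call $\tau$ *malformed* in a node if $\Phi_\tau(1)-\Phi_\tau(0)\ne\pm1$. Call it *bad* if it is malformed or exposed, and *good* otherwise.

*Audit.* For a malformed candidate, any answer passes the check for at most one value of $r(\tau)$. Suppose a node begins its own audit with more than $K/4$ malformed unexposed candidates.

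Until it has drawn $\lambda$ distinct ones, each draw finds a new one with probability at least $(K/4-\lambda)/(LK)\ge1/(8L)$. Since $m=64\lambda L$, Chernoff's bound shows that it finds $\lambda$ of them except with probability $2^{-\lambda}$. Nothing is exposed between the announcement and the answers. Each answer then passes with probability at most $2^{-\lambda}$.

There are at most $w$ announcements and $w$ answers. So, except with probability $2w2^{-\lambda}$:

**(a)** After Step 2, every unflagged node has at most $K/2$ bad candidates.

*Selection.* Consider the at most $w$ nodes at the end of Step 3. For such a node $v$, let $o^v$ be the machine's own polynomial plus the polynomials spelled by the attacker's choice bits on the path to $v$.

So far the machine has used its own polynomial only as a receiver, so the view is independent of all draws of it. Hence each $o^v$ is uniform given the view, and its values at any $\lambda$ distinct points are independent and uniform.

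By (a), an unflagged $v$ selects $\lambda$ bad candidates with probability at most $\binom{K/2}{\lambda}K^{-\lambda}\le2^{-\lambda}$. Two nodes descending from different draws have equal polynomials with probability $K^{-\lambda}$. Two nodes descending from the same draw have the same functions $\Phi_\tau$. So, except with probability $(w+w^2)2^{-\lambda}$:

**(b)** For every unflagged $v$, fewer than $\lambda$ of the candidates $(l,o^v(l))$ are bad. Nodes with equal $o^v$ have equal shares.

A false opening must contain a uniform $\sigma$-bit string that was never shown. The attacker makes at most $w$ attempts. So, except with probability $w2^{-\sigma}\le w2^{-\lambda}$:

**(c)** Every unflagged descendant of $v$ in Step 5 uses $o=o^v$.

The failure probabilities total at most $5w^22^{-\lambda}$.

*Replies.* Assume (a)–(c), and condition on the view before Step 5, which now determines all the polynomials. Unflagged nodes with the same polynomial give the same reply. There are at most $w$ distinct polynomials, and any two agree at fewer than $\lambda$ points.

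Each distinct polynomial therefore selects at least $L-w\lambda\ge L_0$ good candidates that no other selects. Reserve $L_0$ of these for each polynomial, and condition on all unreserved bits.

On a good candidate, $\Phi_\tau(r)$ is a known constant plus either $r$ or $1-r$. Each distinct reply is thus, modulo $q$, a known constant plus $x+B_j$, where the $B_j$ are independent $\mathrm{Bin}(L_0,1/2)$ variables. Everything conditioned on has a law independent of $x$. A simulator samples it and completes the view from $(x+B_1,\dots,x+B_w)$. ∎
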